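# How Much Real Data Does Recursive Stability Require? A Sharp Threshold for Transformers in Self-consuming Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that labels its own in-context examples forms a Self-consuming Training Loop (STL). Fu et al. (2025) proved that this loop is *recursively stable* if the synthetic share of the data is at most $((1+2B)e^{2B})^{-L}$, where $L$ is the depth and $B$ bounds the attention weights. This paper determines how far that condition can be relaxed. As $B\to\infty$, uniformly in $L$, the critical synthetic share is

$$\exp\Big\{-(1+o(1))\Big(2B+\min\Big\{L,\frac{e^B}{4B}\Big\}\log B\Big)\Big\}.$$

It is exponentially small in $B$ even for one layer, and with growing depth it levels off at a doubly exponentially small value. The matching unstable loops have token dimension at most two. We also give an initially accurate transformer that collapses on i.i.d. data within $\log_2 n$ generations, and we show that the worst-case influence of one example grows polynomially when synthetic data accumulate.

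## 1 Introduction

Generative models increasingly learn from data produced by their predecessors, and repeating this process can cause model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). The usual remedy is to keep a proportion $\alpha$ of real data in every generation. Several theorems confirm that a large enough constant proportion works (Bertrand et al., 2024; Fu et al., 2025). The value of such a guarantee depends on the constant.

Fu et al. (2025) made the constant explicit for transformers in in-context learning. Their notion of recursive stability measures how much one of $n$ real examples can affect the output after many generations. They bounded this effect by $O(1/n)$ under the condition

$$1-\alpha\le \widetilde B^{-L},\qquad \widetilde B=(1+2B)e^{2B}. \tag{1}$$

For accumulating data, their bound at generation $i$ contains the factor $i!\,\widetilde B^{(i+1)L}$.

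How much of this is necessary? Sensitivity of a single forward pass does not answer the question. An unstable loop must amplify errors in its own synthetic labels, and its outputs must recreate the sensitive prompt in every generation. We construct such loops and prove upper bounds that match them. The contributions are as follows.

1. **A Sharp Real-Data Threshold:** We find $\log(1/(1-\alpha^*))$ for the critical proportion $\alpha^*$, with its leading constants, at all depths simultaneously. Every synthetic share above the critical scale, up to an absolute constant, destabilizes some transformer.

2. **Collapse on I.I.D. Data:** An explicit transformer estimates the class probabilities of a fair coin at rate $n^{-1/2}$. After $\log_2 n$ generations it is almost certain of one class, even if only a $(cB)^{-(L-2)}$ share of its data is synthetic.

3. **Polynomial Growth under Augmentation:** We replace factorial growth in the number of generations by a power law. We also determine the logarithm of the exponent asymptotically over a wide range of depths.

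## 2 Related Work

**Self-consuming Training Loops.** Bertrand et al. (2024) prove local stability of likelihood training with enough real data, and Gerstgrasser et al. (2024) show the benefit of accumulation. Very little real data suffices for population cross-entropy retraining (Hardt, 2026) and for Gaussian estimation (Turgeman and Tirer, 2026). In the other direction, Barzilai and Shamir (2025) construct likelihood models that collapse despite accumulation. Blumer et al. (2026) study transformers that consume their own output tokens. They prove convergence at high temperature and show that no single temperature works for all transformers. These works do not address the optimality of (1).

**Stability of attention.** Condition (1) comes from the single-pass bound of Li et al. (2023), who also show that stability can fail when $B$ is logarithmic in the prompt length. Castin et al. (2024) obtain an exponential lower bound for one layer from a rare token that attracts much attention. Kim et al. (2021) observe that the sensitivity of a token at the origin grows with the variance of the other tokens. Edelman et al. (2022) and Emadi (2026) estimate attention in the maximum norm over tokens.

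**Rank collapse.** Without skip connections, tokens merge as depth increases (Dong et al., 2021; Wu et al., 2024). In a continuous-time attention model, separated clusters can survive for exponentially long times (Geshkovski et al., 2024).

**Remark 1.** Our single-pass estimate combines a tokenwise derivative bound with the contraction coefficient of Birkhoff (1957). Our examples borrow the rare token, the token at the origin and the long-lived clusters from the works above. The new step is to make these mechanisms operate in a closed loop, at rates that meet the upper bound.

## 3 Preliminaries

### 3.1 Transformers within Self-consuming Training Loops

We use the architecture of Li et al. (2023) and Fu et al. (2025). Tokens lie in the closed Euclidean unit ball of $\mathbb R^d$. A layer maps $z_1,\dots,z_N$ to $\mathrm{ReLU}(Aa_1),\dots,\mathrm{ReLU}(Aa_N)$, where

$$a_j=\sum_l P_{jl}z_l,\qquad P_{jl}=\frac{\exp(z_j^\top Wz_l)}{\sum_{l'}\exp(z_j^\top Wz_{l'})},\qquad \|W\|\le B,\quad\|A\|\le1 .$$

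Here $A$ is the product of the value and MLP matrices, and matrix norms are operator norms. Let $\mathcal T(B,L)$ be the class of compositions of $L$ such layers, in any dimension. The weights may differ between layers. For a dataset $S=((x_j,y_j))_{j\le n}$ and a query $x$, the output $\mathrm{TF}(S,x)$ is the last token obtained from the prompt $(x_1,y_1,\dots,x_n,y_n,x)$.

The loop starts from a real dataset $\widetilde S_0=S_0$ of size $n$. For $i\ge1$, the mixed dataset $\widetilde S_i$ retains the first $\lceil\alpha n\rceil$ examples of $S_0$. Each remaining slot receives a new query $x_{i,j}$ with the synthetic label $\mathrm{TF}(\widetilde S_{i-1},x_{i,j})$.

### 3.2 Recursive Stability

**Definition 1** (Recursive Stability, after Fu et al., 2025). Run two loops with the same queries from datasets $S_0,S_0'$ that differ in one example. Set

$$\gamma_n^i=\sup\big\|\mathrm{TF}(\widetilde S_i,x)-\mathrm{TF}(\widetilde S_i',x)\big\|,$$

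where the supremum is over the datasets and all queries, including $x$. The loop is *stable* if $\sup_{n,i}n\gamma_n^i<\infty$.

**Definition 2** (Critical Proportion). Let $\alpha^*(B,L)$ be the infimum of all $a\in[0,1]$ such that every transformer in $\mathcal T(B,L)$ gives a stable loop for every $\alpha\in[a,1]$.

## 4 General Theoretical Results

Put $D_0=2$ and $D_{k+1}=\min\{\sqrt2,\ D_k\tanh(BD_k^2/4)\}$. We will see that $D_k$ bounds the diameter of the tokens after $k$ layers. Define

$$K=e^{2B}\prod_{k=0}^{L-1}\Big(1+BD_k+\frac{BD_k^2}4\Big),\qquad T_B=\frac{e^B}{4B},\qquad \Phi=2B+\min\{L,T_B\}\log B .$$

Unless stated otherwise, $o(1)$ refers to $B\to\infty$ and is uniform in $L$.

**Theorem 1** (Upper Bound). *Every transformer in $\mathcal T(B,L)$ satisfies*

$$\gamma_n^i\le\frac{2K}{n}\sum_{j=0}^i\Big(\frac{(1-\alpha)K}{2}\Big)^j .$$

*In particular, the loop is stable if $1-\alpha<2/K$. Moreover,*

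$$K\le e^{2B}(1+3B)(1+2B)^{L-1},\qquad \sup_LK<\infty,\qquad \log K\le(1+o(1))\Phi,$$

*and $K<2$ at every depth if $B\le1/8$.*

The main result is that this condition is optimal on the logarithmic scale.

**Theorem 2** (Matching Lower Bound). *There is an absolute constant $c_1>0$ with the following property. Fix $\varepsilon\in(0,1)$, and let $B\ge B_0(\varepsilon)$, $L\ge1$ and*

$$e^{-(1-\varepsilon)\Phi}\le1-\alpha\le c_1 .$$

*Then there are a transformer in $\mathcal T(B,L)$ with $d\le2$ and a number $\delta>0$ such that*

$$\max_{i\le\log_2n}\gamma_n^i\ge\delta\quad\text{for all sufficiently large }n .$$

*Together with Theorem 1, this gives*

$$\log\frac1{1-\alpha^*(B,L)}=(1+o(1))\Big(2B+\min\Big\{L,\frac{e^B}{4B}\Big\}\log B\Big). \tag{2}$$

**Remark 2. Comparison with Previous Works.** Condition (1) bounds the left side of (2) by $L\log\widetilde B\sim2BL$. The true value has three regimes.

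| Depth | $\log(1/(1-\alpha^*))$ is asymptotic to |
|---|---|
| $L\ll B/\log B$ | $2B$ |
| $B/\log B\ll L\le T_B$ | $L\log B$ |
| $L\ge T_B$ | $e^B\log B/(4B)$ |

For $B=10$ and $L=6$, condition (1) permits a synthetic share of about $10^{-60}$, while Theorem 1 permits $3\times10^{-17}$. For $B\le1/8$, no real example needs to be retained at any depth. For large $B$, however, small depth cannot make the required proportion moderate: one layer already forces $1-\alpha^*=e^{-(2+o(1))B}$. A guarantee at a moderate proportion must therefore use more than the norms of the weights.

**Remark 3. Scope of the Result.** Theorem 2 concerns worst-case weights, and $\delta$ and the required $n$ depend on $B,L,\alpha$. If the MLP matrix may depend on the token position, the same proofs apply with $D_k=\sqrt2$ for $k\ge1$ and give (2) for $L\le T_B$. Saturation beyond $T_B$ is proved only for a matrix shared across positions.

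**Remark 4. Skip Connections Remove the Saturation.** Take $d=1$, $W=B$ and the residual layer $z_j\mapsto\mathrm{clip}_{[-1,1]}(z_j+a_j)$. Let $\alpha\ge1/2$, let the retained examples be $(1,-1)$, and let the queries be $0$. Suppose the synthetic labels equal a small $y>0$ and form a fraction $q$ of the tokens.

The tokens $\pm1$ stay fixed, and the first layer moves the query to $qy$. Near $0$, the attention output has slope $B$ times the token variance, which exceeds $B/3$. The final output is therefore at least $q(1+B/3)^{L-1}y$. For every $B>0$, each fixed $\alpha\in[1/2,1)$ thus becomes unstable at a large enough depth.

**Remark 5. Proof Sketch of Theorem 2.** The real tokens form two balanced clusters, and the synthetic labels sit at their midpoint. Each layer multiplies a small displacement from the midpoint by a factor of order $B$. The clusters stay apart for $(1-o(1))T_B$ layers, which accounts for the second term of $\Phi$.

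For the first term, the first layer reflects the tokens, so that the outputs are nearly antipodal to the real data. In the next generation, attention can then favor the synthetic labels by a factor $e^{(2-o(1))B}$. The main technical point is that the clusters react to the displacement and could cancel it. An invariant inequality keeps this reaction below a quarter of the signal at every layer.

## 5 Model Collapse and Synthetic Data Augmentation

### 5.1 Collapse on I.I.D. Data

Recursive stability is a worst-case notion, but the same mechanism acts on typical samples. Let every input and query be $\bar x=(\frac12,\frac12)$. Let the real labels be independent and uniform on $\{(1,0),(0,1)\}$, so that the correct vector of class probabilities is $\bar x$. In all $L$ layers use

$$W=\frac B2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad A=I .$$

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $3\le L\le c_0B$ and $(c_0B)^{-(L-2)}\le1-\alpha\le1/2$, and let $n\to\infty$. Then*

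$$\|\mathrm{TF}(S_0,\bar x)-\bar x\|=O_P(n^{-1/2}).$$

*Nevertheless, with probability at least $1-\frac12\sqrt{1-\alpha}-o_n(1)$, there is a label $y^*\in\{(1,0),(0,1)\}$ such that*

$$\|\mathrm{TF}(\widetilde S_i,\bar x)-y^*\|\le 500L/B\le0.01\quad\text{for all }i\ge\log_2n .$$

**Remark 6. Consequences for Generalization.** If $B/\log B\ll L\le c_0B$, then $(L-2)\log(c_0B)\sim\Phi$, so this collapse occurs at the threshold (2). Now take the loss to be the first coordinate of the label. After collapse, its average on the mixed dataset differs from its population mean by at least $(1-\alpha)/3$. Hence norm constraints alone cannot give a generalization bound of the form $e^{o(i)}n^{-c}$. This explains why a term exponential in $i$ appears in Theorem 3 of Fu et al. (2025).

### 5.2 Synthetic Data Augmentation

Suppose instead that $\widetilde S_i$ consists of all of $\widetilde S_{i-1}$ together with $\lambda n$ new synthetic examples. Define $\gamma_n^i$ as before.

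**Theorem 4.** *Every transformer in $\mathcal T(B,L)$ satisfies*

$$\gamma_n^i\le\frac{K(2+K\lambda)}{n}(1+i\lambda)^{K/2-1}.$$

*Conversely, let $B$ be sufficiently large, $2\le L\le e^{B/4}$ and $G=(B/200)^{L-1}$. There are a transformer in $\mathcal T(B,L)$ and $\delta=\delta(B,L,\lambda)>0$ such that*

$$\max_{j\le i}\gamma_n^j\ge\delta\min\Big\{1,\frac{i^{G/6-1}}n\Big\}$$

*for all $i\ge1$ and all sufficiently large $n$ for which $n$ and $\lambda n$ are even integers.*

**Remark 7. What Accumulation Achieves.** Accumulation turns exponential growth in $i$ into polynomial growth, but it does not restore stability. When $B/\log B\ll L\le e^{B/4}$, both exponents in Theorem 4 equal $B^{(1+o(1))L}$. Neither exponent depends on $\lambda$, so no fixed choice of the augmentation size removes the instability.

## 6 Conclusion

We determined, on a logarithmic scale, how much real data guarantees recursive stability of norm-bounded transformers. The cost has two sources: attention can single out the synthetic labels, and each layer can amplify their errors until the tokens merge. Both effects occur in explicit loops, and the second causes collapse on i.i.d. data and persists under accumulation. It remains open which properties of trained transformers exclude these mechanisms.

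## A Appendix

### A.1 Auxiliary Definitions

Let $v_0=(1,1)/\sqrt2$ and $v_1=(1,-1)/\sqrt2$. Given $0<r\le1/\sqrt2$, put

$$h=\sqrt{1-r^2},\qquad b=Br^2,\qquad g=b/100 .$$

The token $\langle c,s\rangle=cv_0+rsv_1$ has *height* $c$ and *position* $s$. For $|s|\le1$, it lies in the unit ball if $|c|\le h$, and ReLU leaves it unchanged if $c\ge r$.

An *active layer* has $W=Bv_1v_1^\top$ and $A=I$. An *averaging layer* has $W=0$ and $A=I$. If all heights lie in a subinterval of $[r,h]$, both layers keep them in that subinterval. The averaging layer then replaces every token by the mean token. If $\mu$ is the empirical distribution of the positions, the active layer moves position $s$ to

$$\Gamma_\mu(s)=\frac{\int ze^{bsz}\,d\mu(z)}{\int e^{bsz}\,d\mu(z)} .$$

The derivative $\Gamma_\mu'(s)$ is $b$ times the variance of the tilted measure, so $\Gamma_\mu$ is nondecreasing.

A probability measure on $[-1,1]$ is *admissible* if it is written as

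$$\mu=\pi_+\delta_{t+m}+\pi_-\delta_{t-m}+\nu,\qquad \pi_+\ge\pi_-\ge\tfrac1{10},\quad m\ge\tfrac34,\quad|t|\le\tfrac1{20},$$

with $\nu$ supported in $[0,t+m]$. We call the two displayed atoms *clusters* and the points of $\nu$ *probes*. Set

$$\eta=\pi_+-\pi_-,\qquad\theta=\eta+\int z\,d\nu(z).$$

Primes denote values after an active layer, so that $t'\pm m'=\Gamma_\mu(t\pm m)$. Whenever these definitions are used, $b$ exceeds a sufficiently large absolute constant. The constant $C$ and the constants in $O(\cdot)$ are absolute.

### A.2 Auxiliary Lemmas

**Lemma 5** (One Forward Pass). *Each layer is $(1+3B)$-Lipschitz in the norm $\max_j\|z_j\|$. If two prompts $Z,Z'$ of length $N$ have the same last token, their outputs differ by at most $\frac KN\sum_j\|z_j-z_j'\|$.*

*Proof.* Suppose the input of a layer has diameter at most $D$. For two rows $j,j'$, the quantity $\log(P_{jl}/P_{j'l})$ varies by at most $BD^2$ as $l$ varies. Hence the log-odds that the two rows assign to any nontrivial set differ by at most $BD^2$. Two probabilities whose log-odds differ by $\Delta$ differ by at most $\tanh(\Delta/4)$. The rows are therefore within total variation distance $\tanh(BD^2/4)$, and

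$$\|a_j-a_{j'}\|\le D\tanh(BD^2/4).$$

The map $a\mapsto\mathrm{ReLU}(Aa)$ is $1$-Lipschitz. It sends the unit ball into its nonnegative part, which has diameter at most $\sqrt2$. By induction, the diameter after $k$ layers is at most $D_k$.

Now move along the segment from $Z$ to $Z'$. All hidden tokens are Lipschitz in the path parameter, and almost everywhere

$$\dot a_j=\sum_lP_{jl}\dot z_l+\sum_lP_{jl}(z_l-a_j)\,z_j^\top W\dot z_l+\Sigma_jW^\top\dot z_j .$$

Here $\Sigma_j$ is the covariance of the tokens under row $j$. A real random variable with range at most $D$ has variance at most $D^2/4$, so $\|\Sigma_j\|\le D^2/4$. Let $\xi^k$ be the vector of the norms $\|\dot z_j\|$ after $k$ layers, and let $P^{(k)}$ be the next attention matrix. Entrywise,

$$\xi^{k+1}\le\Big(\frac{BD_k^2}4I+(1+BD_k)P^{(k)}\Big)\xi^k .$$

The row sums are at most $1+3B$, which proves the first claim.

For the second claim, expand the product of these $L$ matrices and apply it to $\xi^0$. The term containing only identities vanishes at the last coordinate. Every other term is a scalar times a stochastic matrix times some $P^{(k)}\xi^0$. The entries of $P^{(k)}$ are at most $e^{2B}/N$, and the scalars sum to at most $Ke^{-2B}$. Thus $\xi_N^L\le K\|\xi^0\|_1/N$, and integration along the segment finishes the proof. ∎

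**Lemma 6** (One Active Layer). *Let $\mu$ be admissible. Then:*

*(a) $\Gamma_\mu(s)\ge\frac34\theta-|t|+\min\{gs,\frac1{100}\}$ for $s\ge0$.*

*(b) $|t'-t|\le\frac Cb(|t|+\theta)$.*

*(c) For $s>0$, both $(t+m)-\Gamma_\mu(s)$ and $\Gamma_\mu(-s)-(t-m)$ lie in $[0,10/(bs)]$.*

*Proof.* (a) We have

$$\Gamma_\mu(0)=\eta m+(\pi_++\pi_-)t+\int z\,d\nu\ge\tfrac34\theta-|t| .$$

For $0\le s\le1/b$, the tilted measure gives each cluster mass at least $e^{-2}/10$. Its variance is therefore at least $e^{-2}m^2/5\ge1/100$. So $\Gamma_\mu'\ge g$ on $[0,1/b]$, and monotonicity gives the claim.

(c) With $w=t+m-z\ge0$,

$$(t+m)-\Gamma_\mu(s)=\frac{\int we^{-bsw}\,d\mu}{\int e^{-bsw}\,d\mu}. \tag{3}$$

The numerator is at most $1/(ebs)$ and the denominator is at least $1/10$. The left cluster is treated in the same way.

(b) Let $H(\mu)$ be the value of (3) when $s$ is the position of the right cluster. Let $\mu^-$ be the reflection of $\mu$ about $0$, and define $H(\mu^-)$ in the same way. Then $2(t'-t)=H(\mu^-)-H(\mu)$.

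First move all probes above $1/2$ to $0$. Their mass $\chi$ is at most $2\theta$. Since $s\ge0.7$, the numerator in (3) is at most $1/b$ and changes by at most $\chi/b$. The denominator changes by at most $\chi$. Thus $H(\mu)$ and $H(\mu^-)$ change by $O(\theta/b)$, and we may assume that all probes lie in $[0,1/2]$.

For $\tau\in[-1,1]$, define $\mu_\tau$ by replacing $t$, $\eta$ and each probe $z$ by $\tau t$, $\tau\eta$ and $\tau z$, keeping $m$ and $\pi_++\pi_-$ fixed. This path joins $\mu^-$ to $\mu$. Along it the right cluster lies at $s\ge0.7$. That cluster contributes $0$ to the numerator of (3) and its own mass to the denominator.

Every other point has $w\ge0.2$, so $sw\ge1/8$. Its two integrands are $O(e^{-b/8})$. Their $\tau$-derivatives are $O(be^{-b/8}(|t|+z))$ for a probe $z$ and $O(be^{-b/8}|t|)$ for the left cluster. The cluster masses have derivatives $\pm\eta/2$. The quotient rule gives

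$$\Big|\frac{d}{d\tau}H(\mu_\tau)\Big|=O\big(be^{-b/8}(|t|+\theta)\big),$$

and integration over $\tau$ proves (b). ∎

**Lemma 7** (Lifetime of the Clusters). *Start with clusters of equal mass at $\pm1$ and probe mass $\sigma$ at $0$. Under active layers, $t$ and the probes remain $0$. Moreover, $m\ge4/5$ during the first $k$ layers in either of the following cases:*

*(i) $\sigma\le3/4$ and $k\le e^{b/2}$. Here $\sigma$ may vary between layers.*

*(ii) $b=B/2$, $\sigma\le e^{-B}$ and $k\le(1-1/B)T_B$.*

*Proof.* The first statement follows from symmetry. With $u=2bm^2$, direct computation gives

$$u'=u\tanh^2(u/2)\Big(1+\frac{\sigma}{(1-\sigma)\cosh(u/2)}\Big)^{-2}\ge u-4ue^{-u}-16\sigma ue^{-u/2}.$$

In case (i), $m^2$ decreases by at most $16e^{-0.64b}$ per layer while $m\ge4/5$. The total decrease is at most $16e^{-0.14b}<9/25$.

In case (ii), $u\le B$, so $\sigma e^{-u/2}\le e^{-B/2}e^{-u}$. Using $e^{-x}\ge1-x$, we get

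$$e^{u'}\ge e^u-4B(1+4e^{-B/2}).$$

Initially $u=B$. After at most $(1-1/B)T_B$ layers we still have $e^u\ge e^B/(2B)$, and so $m^2\ge1-\log(2B)/B$. ∎

**Lemma 8** (Amplification). *Let $\mu$ be admissible with $|t|\le\theta/4$. Assume that $\eta=0$ or that $\nu$ has mass at least $1/3$. Apply $k$ active layers, and suppose that throughout*

$$m\ge\tfrac34,\qquad|t|\le\tfrac1{20},\qquad\text{all probes are at most }1/b. \tag{4}$$

*Then the final mean position is at least $\frac12\big(\eta+g^k\int z\,d\nu\big)$.*

*Proof.* We show that admissibility and $|t|\le\theta/4$ are preserved. By Lemma 6(a), a probe $z$ moves to at least $\theta/2+gz\ge0$. By monotonicity it does not pass the right cluster. Thus $\int z\,d\nu$ grows by a factor of at least $g$, and under either assumption $\theta'\ge7\theta/6$. By Lemma 6(b),

$$|t'|\le\frac\theta4+\frac{5C\theta}{4b}\le\frac{7\theta}{24}\le\frac{\theta'}4 .$$

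The mean of the final measure is its value of $\Gamma(0)$. By Lemma 6(a), this is at least half its value of $\theta$. ∎

### A.3 Proof of Theorem 1

Changing one example changes two tokens, each by at most $2$. At generation $i$, each of the at most $(1-\alpha)n$ synthetic labels changes by at most $\gamma_n^{i-1}$. With $\gamma_n^{-1}=0$, Lemma 5 gives

$$\gamma_n^i\le\frac K{2n+1}\big(4+(1-\alpha)n\gamma_n^{i-1}\big).$$

Iterating proves the bound on $\gamma_n^i$.

In the product defining $K$, the first factor is $1+3B$. The others are at most $1+2B$, since $D_k\le\sqrt2$ for $k\ge1$. The product converges as $L\to\infty$ because $D_{k+1}\le D_k\tanh B$. If $B\le1/8$, then $D_1\le1/4$ and $D_{k+1}\le D_k/512$ for $k\ge1$, so $K\le\frac{11}8e^{1/4+0.034}<2$.

It remains to estimate $K$ for large $B$. For $k\ge1$ put $u_k=BD_k^2/2$. Then

$$u_1\le B,\qquad u_{k+1}=u_k-f(u_k),\qquad f(u)=\frac u{\cosh^2(u/2)} .$$

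Since $(\log f)'\ge-1$, we have $f(u)\le f(u_k)e^{f(u_k)}$ on $[u_{k+1},u_k]$. Consequently

$$\int_{u_{k+1}}^{u_k}\frac{du}{f(u)}\ge e^{-f(u_k)}\ge1-(u_k-u_{k+1}).$$

Sum this over the indices with $u_{k+1}\ge1$. The number of $k\ge1$ with $u_k\ge1$ is then at most

$$1+B+\int_1^B\frac{\cosh^2(u/2)}u\,du=(1+o(1))T_B .$$

Once $u_k<1$, we have $D_k<\sqrt{2/B}$ and $D_{k+1}\le D_k/2$. The factors with such indices contribute at most $2\sqrt{2B}+1$ to $\log K$. Therefore

$$\log K\le2B+\min\{L,(1+o(1))T_B\}\log(1+3B)+2\sqrt{2B}+1=(1+o(1))\Phi .\qquad∎$$

### A.4 Proof of Theorem 2

Write $p=1-\alpha$, $N=2n+1$ and $q=\lfloor pn\rfloor/N$. Thus $q\to p/2$ as $n\to\infty$, and we may assume $p/4\le q\le p/2$. Take $c_1\le1/2$. We call the labels of the non-retained examples *slot labels*. Put

$$\zeta=(1+3B)^{-L}/B .$$

**A criterion for instability.** The first two constructions specify the retained examples, one query used as the input of every slot, and an interval $J$ containing $h$. The retained tokens and the query are symmetric under $s\mapsto-s$. We will verify the following property.

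> **(D)** If the slot labels have a common height in $J$ and positions in $[0,\zeta]$ with average $\bar y$, then the output has height in $J$ and position at least $2\bar y$.

This property suffices. Let all slot labels of $S_0$ be $\langle h,0\rangle$. By symmetry, every output of its loop has position $0$. Obtain $S_0'$ by changing one slot label to $\langle h,\zeta\rangle$. By (D), the output of the second loop at generation $i$ has position at least $2^{i+1}\zeta/n$, unless an earlier position exceeded $\zeta$. Hence $\gamma_n^i\ge r\zeta$ for some $i\le\log_2n$.

We will also need condition (4). By Lemma 5, moving the slot positions from $0$ to points of $[0,\zeta]$ changes every hidden position by at most $1/B$. So (4) holds whenever the symmetric prompt keeps $m\ge4/5$.

**Construction 1: amplification through depth.** Take $r=h=1/\sqrt2$, so that $b=B/2$ and $g=B/200$. Let $J=\{h\}$. Every retained example is $(\langle h,1\rangle,\langle h,-1\rangle)$, and the query is $\langle h,0\rangle$. Use $k\le L-1$ active layers followed by $L-k$ averaging layers.

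Initially $t=\eta=0$ and $\theta=q\bar y$, and the probe mass tends to $p$ as $n\to\infty$. Lemma 7 applies if

$$k\le e^{B/4},\qquad\text{or}\qquad p<e^{-B}\ \text{ and }\ k\le(1-1/B)T_B. \tag{5}$$

By Lemma 8, the output position is then at least $g^kq\bar y/2$. Thus (D) holds if (5) holds and

$$p\,(B/200)^k\ge16. \tag{6}$$

This settles all $L>B^2$. If $p\ge e^{-B}$, take $k=\lceil B\rceil$. Otherwise take $k=\min\{L-1,\lfloor(1-1/B)T_B\rfloor\}$. In the latter case $k\log(B/200)=(1-o(1))\Phi$, so (6) follows from $p\ge e^{-(1-\varepsilon)\Phi}$.

**Construction 2: attention to the synthetic labels.** Let $4\le L\le B^2$. Take $r=1/\log B$, with $h,b,g$ as in Section A.1, and set

$$J=[h-1/B,\,h],\qquad p_0=\sqrt B\,g^{-(L-2)}=o(1/B).$$

If $p>p_0$, then (5) and (6) hold with $k=L-1$, and Construction 1 applies. So assume $p\le p_0$. Since

$$2Bh^2+\log(1/p_0)=(1-o(1))\Phi,$$

there is $\beta\in[0,B]$ with $pe^{2\beta h^2}=p_0$.

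Every input and query is $\langle-h,0\rangle$. The retained labels are $\langle-h,1\rangle$ and $\langle-h,-1\rangle$ in equal numbers, with one label $\langle-h,0\rangle$ if their number is odd. The first layer has

$$W=Bv_1v_1^\top-\beta v_0v_0^\top,\qquad A=v_1v_1^\top-v_0v_0^\top .$$

It is followed by $L-2$ active layers and one averaging layer.

In the first layer, the score between $\langle c,s\rangle$ and $\langle c',s'\rangle$ is $bss'-\beta cc'$. Let the slot labels have height $c\in J$. A token of height $-h$ attends as in an active layer, except that the mass of the slot labels is multiplied by

$$\omega=e^{\beta h(h+c)}\in\big[e^{2\beta h^2-1},\,e^{2\beta h^2}\big].$$

Hence $p_0/12\le q\omega\le p_0/2$. In the row of a slot label, the corresponding multiplier is $e^{-\beta c(h+c)}\le1$.

We first check the heights. In every row, one of the two clusters maximizes $bss'$, and its mass is at least $1/10$. So the row gives the slot labels total weight at most $10q\omega$. The averaged height lies in $[-h,-h+20q\omega]$, and $A$ reflects it into $J$. Thus ReLU has no effect, and all later heights stay in $J$.

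We now check the positions. Let $\widetilde\mu$ be the normalized measure in which the mass of the slot labels is multiplied by $\omega$. It is admissible, with $t=\eta=0$ and

$$\widetilde\theta=\frac{q\omega\bar y}{1-q+q\omega}\ge\frac{p_0\bar y}{24}.$$

The first layer applies $\Gamma_{\widetilde\mu}$ to the clusters and the inputs. The inputs, together with the query, have mass at least $1/2$ and move to $\Gamma_{\widetilde\mu}(0)=\widetilde\theta$. The slot labels keep nonnegative positions, because their own reweighted measure has nonnegative mean. After the first layer, Lemma 6(b) therefore gives

$$\theta=\int z\,d\nu\ge\widetilde\theta/2,\qquad|t|\le C\widetilde\theta/b\le\theta/4 .$$

Lemma 7(i) applies to the symmetric prompt, including its first layer, because $B^2\le e^{b/2}$. So (4) holds. By Lemma 8, the output position is at least

$$g^{L-2}\,\widetilde\theta/4\ge\sqrt B\,\bar y/96\ge2\bar y .$$

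This proves (D).

**Construction 3: shallow transformers.** Let $L\le3$ and $d=1$. Define $\beta$ by $p=e^{-2\beta}/2$. The hypotheses give $\beta\le B$, and $\beta$ is as large as we wish if $c_1$ is small. The first layer has $W=-\beta$ and $A=-1$. Any further layers have $W=0$ and $A=1$. All inputs, queries and retained labels equal $-1$.

Suppose the slot labels equal $y\in[1/2,1]$. In the first layer, a token $-1$ and a token $y$ give them the respective total weights

$$w=\frac{qe^{\beta(1+y)}}{1-q+qe^{\beta(1+y)}},\qquad \widehat w=\frac{qe^{-\beta y(1+y)}}{1-q+qe^{-\beta y(1+y)}} .$$

Write $y=1-u/\beta$. For large $n$ we have $e^{-u}/6\le w\le e^{-u}/3$ and $\widehat w\le q$. So ReLU has no effect, and the output is

$$F(y,q)=1-(1+y)w+R,$$

where $R=0$ if $L=1$ and $R=(1+y)q(w-\widehat w)$ otherwise. In both cases $R=O(q)$, $\partial_yR=O(\beta q)$ and $\partial_qR=O(1)$.

The difference $F-y=u/\beta-(1+y)w+O(q)$ is negative at $u=\frac12\log\beta$ and positive at $u=\log\beta$. So there is a fixed point $y_*$ between these values, and the fixed-point equation gives $w\ge\log\beta/(5\beta)$ there. Since $\log w$ is $\beta$-Lipschitz in $y$, we have $w\ge\log\beta/(15\beta)$ whenever $|y-y_*|\le1/\beta$. On that interval,

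$$\partial_yF\le-\beta w(1-w)+O(\beta q)\le-2,\qquad\partial_qF\le-\frac{w(1-w)}q+O(1)\le-3 .$$

For large $n$, the second bound also holds for all masses between $q-1/N$ and $q$.

Give $S_0$ the slot labels $y_*$, so that its loop outputs $y_*$ forever. In $S_0'$, replace one slot label by $-1$. The first output is $F(y_*,q-1/N)\ge y_*+1/n$. Its distance from $y_*$ then at least doubles in every generation until it exceeds $1/\beta$. Hence $\gamma_n^i\ge1/\beta$ for some $i\le\log_2n$.

**The threshold.** The three constructions cover all $L\ge1$. Taking $p=e^{-(1-\varepsilon)\Phi}$ gives $1-\alpha^*\le e^{-(1-\varepsilon)\Phi}$. Theorem 1 gives $1-\alpha^*\ge2/K\ge e^{-(1+o(1))\Phi}$. Since $\varepsilon$ is arbitrary, (2) follows. ∎

### A.5 Proof of Theorem 3

Take $r=h=1/\sqrt2$, so that $b=B/2$. All layers are active, the inputs have position $0$, and the real labels have positions $\pm1$. Define $q$ as in Section A.4. Choose $c_0\le1/50000$ so small that $B\ge3/c_0$ makes $b$ sufficiently large. For large $n$ we then have $qg^{L-2}\ge4$.

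Let $U$ be the sum of the $n$ label positions in $S_0$, and let $U_\alpha$ be the sum over the retained labels. Replacing $|U|$ majority labels by $\bar x$ gives a symmetric prompt, whose output is $\bar x$. By Lemma 5,

$$\|\mathrm{TF}(S_0,\bar x)-\bar x\|\le K|U|/(2n+1)=O_P(n^{-1/2}).$$

By the central limit theorem and the Gaussian orthant formula,

$$\Pr(UU_\alpha>0)\to1-\frac{\arccos\sqrt\alpha}{\pi}\ge1-\frac{\sqrt{1-\alpha}}2 .$$

Since $\alpha\ge1/2$, with probability tending to one both clusters have mass at least $1/10$ in every generation. Work on these two events, and by symmetry assume $U,U_\alpha>0$.

Consider a forward pass in which the synthetic labels have positions in $[0,1]$. Let $x_k$ be the common position of the inputs after $k$ layers. We show by induction that the measure stays admissible, that $|t_k|\le x_k/8$, and that

$$x_{k+1}\ge\theta_k/2+\min\{gx_k,1/100\}. \tag{7}$$

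Initially $t_0=x_0=0$. The inputs have mass at least $1/2$, so $\theta_k\ge x_k/2$ and $|t_k|\le\theta_k/4$. Lemma 6(a) gives (7) and shows that all probes remain nonnegative. By Lemma 6(c), each cluster moves inward by at most $15/b$ per layer. Its total displacement is at most $15L/b\le1/800$, so admissibility is preserved and $|t_{k+1}|\le1/800$.

If $gx_k>1/100$, then $x_{k+1}\ge1/100\ge8|t_{k+1}|$. Otherwise $x_{k+1}\ge\theta_k/2+x_k$, and Lemma 6(b) gives

$$|t_{k+1}|\le x_k/8+\theta_k/16\le x_{k+1}/8 .$$

This completes the induction. Iterating (7) yields

$$x_k\ge\min\{1/100,\ g^{k-1}\theta_0/2\}\qquad(1\le k\le L). \tag{8}$$

Let $y_i$ be the output position at generation $i$. At generation $0$ we have $\theta_0\ge1/(2n+1)$, so $y_0\ge1/n$ for large $n$. At generation $i\ge1$ we have $\theta_0\ge qy_{i-1}$, so $y_i\ge\min\{1/100,2y_{i-1}\}$. It follows that $y_{i-1}\ge1/100$ for every $i\ge\log_2n$.

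For such $i$, (8) and $qg^{L-2}\ge4$ give $x_{L-1}\ge1/100$. Lemma 6(c), applied to the last layer, then gives

$$1-y_i\le\frac{15L}b+\frac{1000}b\le\frac{700L}B .$$

The distance from the output to $(1,0)$ is $(1-y_i)/\sqrt2\le500L/B\le0.01$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** The prompt at generation $i$ has length $N_i=2(1+i\lambda)n+1$. The sum of the token distances between the two runs is at most $E_i=4+\lambda n\sum_{j<i}\gamma_n^j$. Lemma 5 gives

$$\gamma_n^i\le\frac{KE_i}{2(1+i\lambda)n},\qquad E_{i+1}\le E_i\Big(1+\frac{K\lambda}{2(1+i\lambda)}\Big).$$

Since $\sum_{j=1}^{i}\lambda/(1+j\lambda)\le\log(1+i\lambda)$, we obtain $E_i\le4(1+K\lambda/2)(1+i\lambda)^{K/2}$. Substituting proves the bound.

**Lower bound.** Take $r=h=1/\sqrt2$, and use $L-1$ active layers followed by one averaging layer. All tokens have height $h$, so we identify them with their positions. Half of the real inputs are $+1$ and half are $-1$, and the same holds for each batch of queries. All real labels are $0$ except one, which is $+1$ in $S_0$ and $-1$ in $S_0'$.

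Consider the loop from $S_0$, as long as its synthetic labels lie in $[0,\zeta]$, with $\zeta$ as in Section A.4. Assign the inputs, the query and the exceptional label to the clusters. At generation $j$, the query $+1$ gives $\eta=2/N_j$ and the query $-1$ gives $\eta=0$. The remaining labels are probes, with total mass in $[1/3,1/2]$.

Lemma 7(i) applies when $\eta=0$ and the probes are at $0$. The hidden positions depend uniformly continuously on the three masses, and $\eta\le1/n$. Moving the probes within $[0,\zeta]$ changes the hidden positions by at most $1/B=1/(2b)$. Therefore (4) holds for all large $n$, uniformly in $j$.

Let $Y_j$ be the sum of the synthetic labels in $\widetilde S_j$. By Lemma 8, each output at generation $j$ is at least $\frac12(\eta+GY_j/N_j)\ge0$. Using $N_j\le3(1+j\lambda)n$, we get

$$Y_1\ge\frac\lambda6,\qquad Y_{j+1}\ge Y_j\Big(1+\frac{G\lambda}{6(1+j\lambda)}\Big).$$

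The logarithm of the $j$-th factor differs from $G/(6j)$ by a summable error. Hence $Y_i\ge\delta_1i^{G/6}$, and the outputs at generation $i$ are at least $\delta_2i^{G/6-1}/n$, unless an earlier output exceeded $\zeta$. Here $\delta_1,\delta_2>0$ depend only on $B,L,\lambda$.

Up to a permutation of the tokens, the loop from $S_0'$ is the mirror image of this one. Its outputs are therefore nonpositive up to and including the first generation at which an output from $S_0$ exceeds $\zeta$. We conclude that

$$\max_{j\le i}\gamma_n^j\ge\frac1{\sqrt2}\min\Big\{\zeta,\ \frac{\delta_2\,i^{G/6-1}}n\Big\}.\qquad∎$$
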